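# An Asymptotically Sharp PAC-Bayesian Theorem for the Squared Loss under Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Determines how far the PAC-Bayesian theorem extends to the unbounded squared loss, an extension suggested by Seeger [13]. The prior is a Gaussian process whose expected loss is at most 1 on every example. With $K$ the relative entropy, a bound with complexity term $(2+o(1))K\log(K/\delta)$, as $K\to\infty$, holds for all data distributions and all posteriors. In the worst case the constant 2 cannot be lowered, even for the exact Bayesian posterior. No convergent bound of the usual additive form exists, and none at all if only the marginals of the prior are Gaussian.

## 1 The PAC-Bayesian theorem for the squared loss

McAllester's theorem [10] measures the complexity of a posterior $Q$ by its relative entropy $K=\mathrm D[Q\,\|\,P]$ to the prior $P$. Seeger [13] derives the theorem from any suitable large deviation bound for single concepts. He then suggests that its key lemma might also be provable for unbounded losses, such as the squared loss, when the prior makes large losses very improbable. We settle this for the squared loss under Gaussian priors. The lemma fails (proposition 1), but a different theorem takes its place (theorem 1), and the leading term of that theorem cannot be improved (theorems 2 and 3).

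Let the examples be pairs $z=(x,t)$ with real targets $t$. A concept is a weight vector $w\in\mathbb R^d$, $d\le\infty$, with prediction and loss

$$h_w(x)=\sum_j w_j\Phi_j(x),\qquad l(w,z)=(h_w(x)-t)^2 .$$

Under the *prior* $P$, the $w_j$ are independent standard normal variables. Every centered Gaussian process with a separable reproducing kernel Hilbert space has this form. We call the case $\Phi(x)=x$ *linear regression*. Our one assumption is that all examples satisfy

$$\mathrm E_{w\sim P}[l(w,z)]=\|\Phi(x)\|^2+t^2\le 1. \tag{1}$$

If the prior variance and the targets are bounded, this is a choice of units. The loss itself remains unbounded.

The sample $S=(z_1,\dots,z_m)$ is drawn i.i.d. from an *arbitrary* distribution $D$ on such examples. For a posterior $Q$, the *averaged expected loss* and the *averaged empirical loss* are

$$L=\mathrm E_{w\sim Q}\mathrm E_{z\sim D}[l(w,z)],\qquad \hat L=\mathrm E_{w\sim Q}\Big[m^{-1}\sum_i l(w,z_i)\Big].$$

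We compare them by the relative entropy between Poisson distributions (see [6] for its use in PAC-Bayesian bounds),

$$\phi(q,l)=q\log\frac ql-q+l,\qquad \phi(0,l)=l .$$

It plays the role that the Bernoulli relative entropy $\mathrm D_{\rm Ber}[q\,\|\,l]$ plays for the zero-one loss.

Earlier PAC-Bayesian treatments of regression bound the loss [11], assume a Gaussian model for the data [3], or modify the empirical loss [2]. The hypothesis-dependent ranges of [5] lead to an exponential moment which is infinite in our setting unless the loss is softened. Bounds using the second moment of the loss [4] do apply. They give a complexity term of order $K^2$ for Gaussian $Q$, and may be infinite for other $Q$ with finite $K$.

The closest results concern a single predictor of finite norm. There the complexity is of order $\|w\|^2\log^3m$ for general smooth losses [14]. For the squared loss, matrix concentration gives order $\|w\|^2\log(m/\delta)$ (see [7, 12]). A logarithm next to the norm is therefore familiar. The bound below covers every posterior, has a complexity term free of both $m$ and $d$, and has the optimal leading constant.

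Put $g(u)=u-1-\log u$, and let $\kappa(K)\ge1$ be the solution of $g(\kappa)=2K$. Then $\kappa(K)\sim2K$ as $K\to\infty$.

**Theorem 1 (PAC-Bayesian theorem for the squared loss)** *Assume (1), and let $\delta\in(0,1)$. For any $D$ and $m$, with probability at least $1-\delta$ over $S$, every $Q$ with $K=\mathrm D[Q\,\|\,P]<\infty$ satisfies*

$$\phi(\hat L,L)\le\frac{\kappa\,\big(s+5\log(s+6)+12\big)}{m},\qquad \kappa=\kappa(K),\quad s=\log\frac\kappa\delta. \tag{2}$$

As $K\to\infty$, the numerator is $(2+o(1))K\log(K/\delta)$, uniformly in $\delta$. We have not optimized the constants 5 and 12. If $\varepsilon$ denotes the right hand side of (2), then $\phi(q,l)\ge(l-q)^2/(2l)$ for $q\le l$ gives the explicit form $L\le\hat L+(2\hat L\varepsilon)^{1/2}+2\varepsilon$.

As in [13], the proof combines a change of measure with a bound on an exponential moment. However, the moment is taken over random subsets of the eigenvalues of a matrix, rather than over concepts.

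Assume for now that $d<\infty$. Let $\tilde w=(1,w)$ and $\psi(z)=(-t,\Phi(x))$, and define

$$W=\mathrm E_Q[\tilde w\tilde w^T],\quad X(z)=\psi(z)\psi(z)^T,\quad \Sigma=\mathrm E_D[X(z)],\quad \hat\Sigma=m^{-1}\sum_iX(z_i).$$

Then $L=\operatorname{tr}W\Sigma$, $\hat L=\operatorname{tr}W\hat\Sigma$, and $\operatorname{tr}X(z)\le1$ by (1).

Fix any $\kappa>1$, and let $\xi_0,\dots,\xi_d$ be independent Bernoulli variables with mean $1/\kappa$. For a function $F$ and a symmetric matrix $A$ with eigenvalues $a_0,\dots,a_d$, set

$$\mathcal E_F(A)=\mathrm E_\xi\Big[F\Big(\sum_j\xi_ja_j\Big)\Big],\qquad Z(A)=\mathcal E_{\exp}(A)=\prod_j\Big(1-\frac1\kappa+\frac{e^{a_j}}\kappa\Big).$$

We begin with the change of measure.

**Lemma 1** *If $2\,\mathrm D[Q\,\|\,P]\le g(\kappa)$, then $0\prec W\preceq\kappa I$, and every symmetric $A$ satisfies*

$$\operatorname{tr}WA\le\kappa\log\big(\kappa Z(A)\big).$$

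To prove this, note that finite relative entropy gives $Q$ a mean $\mu$ and a finite, nonsingular covariance $V$. Among all distributions with these moments, the Gaussian is closest to $P$. Since $\det W=\det V$,

$$g(\kappa)\ge\|\mu\|^2+\operatorname{tr}V-d-\log\det V=\operatorname{tr}W-(d+1)-\log\det W .$$

Let $u_0,\dots,u_d$ be the diagonal entries of $W$ in any orthonormal basis. Hadamard's inequality $\det W\le\prod_ju_j$ gives

$$\sum_jg(u_j)\le g(\kappa). \tag{3}$$

In particular $0<u_j\le\kappa$, which proves the first claim.

Next, let $f(u)=\mathrm D_{\rm Ber}[u/\kappa\,\|\,1/\kappa]$ and $b=(\log\kappa)/g(\kappa)$. We show that $H=bg-f$ is nonnegative on $(0,\kappa]$. We have $H(1)=H'(1)=H(\kappa)=0$ and

$$u^2H''(u)=b-\frac u{\kappa-u}.$$

Thus $H$ is convex up to some $u_*\in(0,\kappa)$ and strictly concave afterwards. If $u_*\le1$, then $H(\kappa)$ would be negative, so $u_*>1$. Hence $H\ge0$ on $(0,u_*]$ by convexity, and on $[u_*,\kappa]$ by concavity. Together with (3), this yields $\sum_jf(u_j)\le\log\kappa$.

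Now take an eigenbasis of $A$. The variational inequality for relative entropy ([13], equation (6)), applied to a single coin, reads

$$\frac{u_j}\kappa\,a_j\le f(u_j)+\log\Big(1-\frac1\kappa+\frac{e^{a_j}}\kappa\Big).$$

Summing over $j$ proves lemma 1.

**Lemma 2** *If $F$ is convex, so is $\mathcal E_F$. Moreover, for all $y>-1$ and $u\ge0$,*

$$\mathrm E_S\Big[Z\big(m\log(1+y)\hat\Sigma-(my+u)\Sigma\big)\Big]\le Z(-u\Sigma). \tag{4}$$

We run the matrix Chernoff argument [1, 15] on exterior powers. Huang [8] used these spaces in a related way to bound sums of eigenvalues. Let $A^{[k]}$ act on $\bigwedge^k\mathbb R^{d+1}$ by

$$A^{[k]}(v_1\wedge\dots\wedge v_k)=\sum_iv_1\wedge\dots\wedge Av_i\wedge\dots\wedge v_k,\qquad A^{[0]}=0 .$$

The map $A\mapsto A^{[k]}$ is linear. Wedge products of orthonormal eigenvectors of $A$ show that $A^{[k]}$ is symmetric, with eigenvalues $\sum_{j\in J}a_j$ for $|J|=k$. Therefore

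$$\mathcal E_F(A)=\sum_{k=0}^{d+1}\kappa^{-k}(1-1/\kappa)^{d+1-k}\operatorname{tr}F(A^{[k]}). \tag{5}$$

The trace of a convex function of a symmetric matrix is convex, which gives the first claim.

The essential point for (4) is that the eigenvalues of $X(z)^{[k]}$ lie in $[0,\operatorname{tr}X(z)]\subset[0,1]$, *whatever the value of $k$*. With $\lambda=\log(1+y)$, we have $e^{\lambda a}\le1+ya$ on $[0,1]$. Since the logarithm is operator monotone,

$$\log\mathrm E_D\big[e^{\lambda X(z)^{[k]}}\big]\preceq\log\big(I+y\Sigma^{[k]}\big)\preceq y\Sigma^{[k]} .$$

Lemma 3.4 of [15] states that independent random symmetric matrices $Y_i$ satisfy $\mathrm E\operatorname{tr}\exp(\sum_iY_i)\le\operatorname{tr}\exp(\sum_i\log\mathrm E e^{Y_i})$. Apply it to the matrices $\lambda X(z_i)^{[k]}$ and the constant matrix $-(my+u)\Sigma^{[k]}$. As $\operatorname{tr}\exp$ is monotone,

$$\mathrm E_S\operatorname{tr}\exp\big(m\lambda\hat\Sigma^{[k]}-(my+u)\Sigma^{[k]}\big)\le\operatorname{tr}\exp\big(-u\Sigma^{[k]}\big).$$

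Summing with the weights in (5) proves lemma 2.

For $y$ and $\kappa$ fixed in advance, we already have a simple bound. Take $u=0$ in (4), and apply Markov's inequality and lemma 1. With probability at least $1-\delta$, all $Q$ with $2K\le g(\kappa)$ satisfy

$$m\big(\hat L\log(1+y)-yL\big)\le\kappa\log(\kappa/\delta).$$

This is what a union bound would give for $\kappa$ concepts with losses in $[0,\kappa]$. The next lemma optimizes over $y$ at a cost which does not depend on $m$.

**Lemma 3** *Fix $\kappa>1$, $\delta\in(0,1)$ and an integer $n\ge3$. With probability at least $1-\delta$, all $Q$ with $2\,\mathrm D[Q\,\|\,P]\le g(\kappa)$ satisfy*

$$m\,\phi(\hat L,L)\le\frac n{n-2}\,\kappa\log\frac{5n^2\kappa}\delta .$$

For the proof we may assume $\Sigma\ne0$, since otherwise both losses vanish almost surely. Then $L>0$. Let $\alpha=1-1/n$ and $\chi(y)=\phi(1+y,1)$. Consider the grid of points $y=\alpha^j$, $j\in\mathbb Z$, and $y=-\alpha^j$, $j\ge1$. For each of them define

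$$u_y=\frac mn\chi(y),\qquad v_y=u_y+m\big(y-\log(1+y)\big),\qquad A_y=m\log(1+y)\hat\Sigma-(my+u_y)\Sigma .$$

Note that $\mathrm E_S[A_y]=-v_y\Sigma$.

Let $F(a)=(e^a-1-a)\mathrm I_{\{a>0\}}$, a one-sided version of the function used in [7]. The function $\exp-F$ is convex and agrees with $\exp$ on $(-\infty,0]$. Jensen's inequality therefore gives $\mathrm E_S[\mathcal E_{\exp-F}(A_y)]\ge Z(-v_y\Sigma)$. Subtracting this from (4), we obtain

$$\mathrm E_S[\mathcal E_F(A_y)]\le Z(-u_y\Sigma)-Z(-v_y\Sigma). \tag{6}$$

These differences telescope. Comparing second derivatives shows that $y-\log(1+y)\le n\chi(y)$ whenever $1+y\ge1/n$. Hence $v_y\le(1+n^2)u_y\le e^nu_y$ on the grid. Convexity of $\chi$ gives $u_{\alpha y}\le\alpha u_y$, so that $v_{y'}\le u_y$ for $y'=\alpha^{n^2}y$.

Split the grid into $2n^2$ classes, according to the sign of $y$ and the residue of $j$ modulo $n^2$. Within a class, the intervals $[u_y,v_y)$ are disjoint. The function $u\mapsto Z(-u\Sigma)$ is nonincreasing on $[0,\infty)$, with values in $(0,1]$. The sum of (6) over the whole grid is thus at most $2n^2$.

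Now use Markov's inequality and $e^a\le2F(a)+2$. With probability at least $1-\delta$, all grid points satisfy

$$Z(A_y)\le4n^2/\delta+2\le5n^2/\delta. \tag{7}$$

Given $Q$, let $y_*=\hat L/L-1$, which we may assume is nonzero. Choose a grid point $y$ with $y/y_*\in[\alpha,1]$. The function $y\mapsto\hat L\log(1+y)-yL$ is concave, vanishes at 0, and equals $\phi(\hat L,L)$ at $y_*$. Its value at our grid point is therefore at least $\alpha\,\phi(\hat L,L)$. Also $L\chi(y)\le L\chi(y_*)=\phi(\hat L,L)$. It follows that

$$\operatorname{tr}WA_y\ge(1-2/n)\,m\,\phi(\hat L,L).$$

Lemma 1 and (7) now give lemma 3.

To obtain theorem 1, put $s_{n,i}=n-6+i/n$ and $\kappa_{n,i}=\delta e^{s_{n,i}}$ for $n\ge6$ and $1\le i\le n$. Apply lemma 3 to each pair with $\kappa_{n,i}>1$, using the confidence parameter $5\delta/n^3$. The total failure probability is at most $\sum_{n\ge6}5\delta/n^2\le\delta$.

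Given $Q$, with $\kappa$ and $s$ as in (2), choose $n=\lfloor s\rfloor+6$ and $i$ such that $s<s_{n,i}\le s+1/n$. Then $\kappa<\kappa_{n,i}\le\kappa n/(n-1)$, and

$$m\,\phi(\hat L,L)\le\frac{n}{n-2}\,\kappa_{n,i}\,(s_{n,i}+5\log n)\le\kappa\Big(1+\frac3{n-3}\Big)(s_{n,i}+5\log n).$$

Since $s_{n,i}\le n-5$, we have $s_{n,i}+3s_{n,i}/(n-3)\le s+3$. Also $15(\log n)/(n-3)\le9$ for $n\ge6$. This gives (2) for finite $d$.

If $d=\infty$, keep only the first $d'$ features. This preserves (1), and passing to marginals does not increase the relative entropy. By Fatou's lemma, with probability at least $1-\delta$ the finite-dimensional statement holds for infinitely many $d'$. Lemma 1 gives $\mathrm E_Q[(v^Tw)^2]\le\kappa\|v\|^2$ for finitely supported $v$, so the series for $h_w(x)$ converges in $L_2(Q)$. The truncated losses, averaged over $Q$, thus converge for every $z$, and they are bounded by $\kappa$. Hence the truncated versions of $\hat L$ and $L$ converge. Lower semicontinuity of $\phi$ finishes the proof of theorem 1.

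### 1.1 Lower bounds

In (2), the confidence term multiplies the relative entropy, whereas in [13] it is added. We first show that the additive form cannot be kept.

**Proposition 1** *Fix $m$. Let $\varphi$ be convex on $(0,\infty)^2$ with $\varphi(l,l)=0$, and let $B:(0,1)\to[0,\infty)$. Both may depend on $m$. Suppose that for every one-dimensional linear regression problem satisfying (1), and every $\delta$, with probability at least $1-\delta$ all $Q$ with $K<\infty$ and $\hat L,L>0$ satisfy*

$$\varphi(\hat L,L)\le K+B(\delta). \tag{8}$$

*Then $\varphi(q,l)\le(l-q)/2$ for all $0<q<l$.*

Thus (8) never certifies a value of $L$ below $\hat L+2K$, however large the sample. Theorem 1 of [13] has the form (8), and it follows from lemma 1 of that paper. Neither can hold here with a choice of constants and convex function for which the bound converges.

For the proof, let $\theta\in(0,1)$ and $t=0$. Let $x=\sqrt\theta$ with probability $\theta$, and $x=1$ otherwise. Put $\sigma=\mathrm E[x^2]=1-\theta+\theta^2$. If $\delta<\theta^m$, then (8) must hold on the sample whose inputs all equal $\sqrt\theta$. Taking $Q=N(\sqrt{a-1},1)$ gives

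$$\varphi(a\theta,a\sigma)\le a/2+B(\delta)\quad\text{for all }a\ge1 .$$

Let $b=(l-q)/(1-\theta)^2$, with $\theta$ so small that $b\theta<q$. For $a>\max(b,1)$, the point $(q,l)$ is a convex combination of $(a\theta,a\sigma)$, with weight $b/a$, and a point on the diagonal. Hence $\varphi(q,l)\le b/2+bB(\delta)/a$. Letting $a\to\infty$ and then $\theta\to0$ proves the proposition.

Next, the function $\phi$, the factor $\log(K/\delta)$ and the constant 2 are jointly optimal. A bound with any smaller constant is violated, for every ratio $\hat L/L$ bounded away from zero.

**Theorem 2** *For every $\eta\in(0,1)$ there is a $K_0$ with the following property. Let $K\ge K_0$ and $\delta\le1/2$, and let $m,q,l$ satisfy $\eta l\le q<l\le1/\eta$ and*

$$m\,\phi(q,l)=(1-\eta)\,2K\log(K/\delta).$$

*Then there is a linear regression problem satisfying (1) in which, with probability greater than $\delta$, some $Q=N(\mu,I)$ has $\mathrm D[Q\,\|\,P]=K$, $\hat L\le q$ and $L=l$.*

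The construction is of the coupon collector type, which is the standard test case for matrix Chernoff bounds [15]. Here the number of coupons must be small compared with $K$, because each one adds prior variance to both losses. All limits below are for $K\to\infty$, uniformly in $m,q,l,\delta$.

Let $d=M=\lfloor K/\log K\rfloor$ and $p=l/(2K+M)$, so that $Mp\to0$. All targets are zero. The input equals each unit vector $e_j$ with probability $p$, and is zero otherwise. Let $N_j$ count the occurrences of $e_j$ in $S$, and put $T=\sum_jN_j$. The posterior $Q_j=N(\sqrt{2K}e_j,I)$ has relative entropy $K$ and

$$L=(2K+M)p=l,\qquad m\hat L=2KN_j+T .$$

Write $r=mp$, $y=1-q/l\in(0,1-\eta]$ and, in this proof, $s=\log(K/\delta)$. The hypothesis says that $r\chi(-y)=(1-\eta+o(1))s$. Since $y^2/2\le\chi(-y)\le y^2$, the quantities $ry^2$, $ry$ and $r$ all tend to infinity.

Set $k=\lfloor r(1-y-yM/K)\rfloor$, and consider the two events

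$$\min_jN_j\le k,\qquad T\le Mr(1+y). \tag{9}$$

If both occur, then some $Q_j$ has $m\hat L\le(2K+M)r(1-y)=mq$. By Chebyshev's inequality, the second event fails with probability at most $1/(Mry^2)\to0$.

For the first event, write $k=r(1-y')$. Then $y'\ge y$ and $y'/y\to1$. Eventually $1-y'\ge\eta/2$ and $1\le k<mp$, and

$$\chi(-y')-\chi(-y)\le(y'-y)\,2y'/\eta=o(y^2).$$

Comparing second derivatives gives $\mathrm D_{\rm Ber}[a\,\|\,p]\le\phi(a,p)/(1-p)$ for $a\le p$. Therefore

$$m\,\mathrm D_{\rm Ber}[k/m\,\|\,p]\le\frac{r\chi(-y')}{1-p}=(1-\eta+o(1))s .$$

Zubkov and Serov [16] prove that a binomial variable $N_1$ with parameters $m,p$ satisfies, for integers $1\le k<mp$,

$$\Pr\{N_1\le k\}\ge\Pr\Big\{N(0,1)\le-\sqrt{2m\,\mathrm D_{\rm Ber}[k/m\,\|\,p]}\Big\}.$$

The right hand side is at least $e^{-(1-\eta+o(1))s}$. As $M=\delta e^{(1-o(1))s}$, we eventually have $M\Pr\{N_1\le k\}\ge4\delta$. Multinomial counts are negatively associated [9], so $\Pr\{N_j>k\text{ for all }j\}\le\prod_j\Pr\{N_j>k\}$. The first event in (9) thus has probability at least $1-e^{-4\delta}\ge1.7\,\delta$.

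Finally, the conditional probability of the first event given $T$ is nonincreasing in $T$. The two events in (9) are therefore nonnegatively correlated. They occur together with probability at least $(1.7-o(1))\delta>\delta$, which proves theorem 2.

One might hope that theorem 1 only needs large losses to be improbable under the prior at each single example. This is false, even for a countable mixture of Gaussian processes.

**Proposition 2** *Let $x$ be uniform on $[0,1]$ and $t=0$. There is a prior under which every $h(x)$ is standard normal, and for which the following holds. For every sample of any size, and all $K,\eta>0$, some $Q$ has $\mathrm D[Q\,\|\,P]\le K$, $\hat L=1$ and $L\ge1+2K-\eta$.*

To construct the prior, draw a finite union $J$ of intervals with rational endpoints in $[0,1]$, giving every such set a probability $\pi(J)>0$. Independently, draw two independent standard normal variables $w_0,w_1$. Put $h(x)=w_1$ on $J$ and $h(x)=w_0$ elsewhere.

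Given the sample, choose a $J$ which avoids it and has length $|J|$ close to 1. Let $Q_1$ fix this $J$ and shift the mean of $w_1$ to $a$. Its relative entropy is $K_1=a^2/2-\log\pi(J)$. For large $a$, let $Q=(1-K/K_1)P+(K/K_1)Q_1$. Then $\mathrm D[Q\,\|\,P]\le K$ by convexity, $\hat L=1$, and $L=1+Ka^2|J|/K_1$. The last expression tends to $1+2K|J|$ as $a\to\infty$, which proves the proposition.

### 1.2 Bayes predictors

The *Bayes predictor* is $x\mapsto\mathrm E_{w\sim Q}[h_w(x)]$. Its expected loss $L_{Bayes}$ is at most $L$ by Jensen's inequality, so theorem 1 bounds it too. In contrast to classification [13], this requires neither a factor of two nor symmetry of $Q$.

The posteriors in theorem 2 were chosen in order to overfit. One could therefore hope for a better bound for the Bayes predictor of the true Bayesian posterior. Our last example rules this out.

**Theorem 3** *For every sufficiently large $M$ and every $m\ge M\log M$, there is a linear regression problem in $\mathbb R^M$ satisfying (1) with the following property. Let $Q$ be the exact Bayesian posterior for a Gaussian likelihood of variance $1/M$, and let $K=\mathrm D[Q\,\|\,P]$. As $M\to\infty$, uniformly in $m$ and with probability tending to one,*

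$$K\sim\tfrac12M\log^2M,\qquad\hat L=o(L_{Bayes}),\qquad L_{Bayes}\ge(2-o(1))\frac{K\log K}m .$$

In particular $m\,\phi(\hat L,L)\ge(2-o(1))K\log K$, which matches (2) for fixed $\delta$.

For the proof, set

$$\tau^2=\frac{\log^3M}M,\qquad\gamma^2=1-\tau^2,\qquad p=\frac1m\log\frac M{\log M}\le\frac1M .$$

For $j=1,\dots,M$, the example with input $\gamma(e_j-\mathbf 1/M)$ and target $\tau$ has probability $p$. The remaining probability goes to the example $(0,0)$. The $M$ nonzero inputs sum to zero. Fitting those that were observed therefore forces large errors on the others.

Let $U$ be the set of indices $j$ which do not occur in $S$, and let $k=|U|$. We have $\mathrm E[k]=M(1-p)^m\sim\log M$. Also $\operatorname{Var}[k]\le\mathrm E[k]$, because $(1-2p)^m\le(1-p)^{2m}$. The number $T$ of nonzero inputs in $S$ has mean at most $M\log M$. With probability tending to one, therefore, $k\sim\log M$ and $T\le M^2$. We work on this event, and put

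$$\Lambda=M^2\tau^2/k\sim M\log^2M .$$

The posterior is $N(\mu,V)$, where $V=(I+MG)^{-1}$ and $G=\sum_ix_ix_i^T$. Its mean minimizes $\|w\|^2+MR(w)$, where $R(w)=\sum_i(w^Tx_i-t_i)^2$. In particular $\mu$ lies in the span of the inputs, so $\mu\perp\mathbf 1$. Any $w\perp\mathbf 1$ predicts $\gamma w_j$ at the input with index $j$.

Define $w^*$ by $\gamma w_j^*=\tau$ for $j\notin U$, and $\gamma w^*_j=-(M-k)\tau/k$ for $j\in U$. Then $w^*\perp\mathbf 1$ and $R(w^*)=0$, so

$$\|\mu\|^2+MR(\mu)\le\|w^*\|^2=\frac{(M-k)M\tau^2}{k\gamma^2}\le(1+o(1))\Lambda. \tag{10}$$

By the Cauchy-Schwarz inequality, and since $k\to\infty$,

$$\Big|\sum_{j\notin U}(\gamma\mu_j-\tau)\Big|\le\sqrt{MR(\mu)}=O\big(M\tau/\sqrt k\big)=o(M\tau).$$

The sum of $\gamma\mu_j-\tau$ over all $j$ equals $-M\tau$. Hence both $\sum_{j\in U}(\gamma\mu_j-\tau)$ and $\sum_{j\in U}\mu_j$ equal $-(1+o(1))M\tau$. Applying Cauchy-Schwarz on $U$, and using (10), we find

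$$L_{Bayes}\ge p\sum_{j\in U}(\gamma\mu_j-\tau)^2\ge(1-o(1))\,p\Lambda,\qquad\|\mu\|^2\sim\Lambda .$$

The covariance contributes little to the relative entropy:

$$0\le2K-\|\mu\|^2=\operatorname{tr}(V-I)-\log\det V\le M\log(1+\operatorname{tr}G)\le M\log(1+T)=o(\Lambda).$$

Thus $2K\sim\Lambda$ and $mp\sim\log M\sim\log K$, which gives the claims on $K$ and $L_{Bayes}$. Finally, (10) and $\operatorname{tr}VG\le1$ give

$$m\hat L=R(\mu)+\operatorname{tr}VG=O(\log^2M)=o(mL_{Bayes}).$$

This proves theorem 3.
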